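# Second-Order Minimax Error Bounds for Linear Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately any algorithm can solve a linear system from $K$ observations corrupted by martingale noise with constant conditional covariance and bounded moments of order $2+\beta$. Kong, Zeng, Doan and Srikant showed that, for $\beta>1/2$, the expected error of averaged two-time-scale stochastic approximation equals its Gaussian value up to $O(K^{-3/4})$. We prove that for $0<\beta<1$ the minimax expected error exceeds the Gaussian value by $\Theta(K^{-(1+\beta)/2})$, for every system and every norm. The lower bound holds even if the algorithm knows the system matrix and the law of the noise. In particular, no algorithm can raise the exponent $3/4$ under their assumptions. Averaging attains the optimal remainder when $\beta<1$. For $1<\beta<2$, scalar outputs and conditional moment bounds, we show that averaging is suboptimal with any deterministic step sizes, and we construct an estimator that attains the lower bound.

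## I. Introduction

Two-time-scale stochastic approximation (TSA) solves a block linear system $Az^*=\vartheta$, with $z=(x,y)$, through the recursion

$$
\begin{aligned}
x_{k+1}&=x_k-\alpha_k(A_{ff}x_k+A_{fs}y_k-\vartheta_f-W_k),\\
y_{k+1}&=y_k-\gamma_k(A_{sf}x_k+A_{ss}y_k-\vartheta_s-V_k).
\end{aligned}\tag{1}
$$

The noise $N_k=(W_k,V_k)$ is a martingale difference sequence with conditional covariance $\Gamma$. The Polyak–Ruppert average $\bar z_K=K^{-1}\sum_{k\le K}z_k$, called TSA-PR, is asymptotically normal with covariance $\Sigma^*=A^{-1}\Gamma A^{-T}$ [2], [3].

Kong, Zeng, Doan and Srikant [1] made this limit quantitative under a moment bound of order $2+\beta$ with $\beta\in(1/2,1)$. For tuned step sizes, and seminorms $h$ that measure the fast or the slow error, they obtain

$$
\mathbb E\,h(\bar z_K-z^*)=\frac{\mathbb E\,h(Z^*)}{\sqrt K}+O(K^{-3/4}),\qquad Z^*\sim\mathcal N(0,\Sigma^*).\tag{2}
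$$

They also prove a minimax lower bound of order $K^{-1/2}$ under Gaussian noise.

These results leave open whether the remainder in (2) comes from the analysis, from the algorithm, or from the estimation problem. Gaussian examples cannot decide this, because the sample mean has no remainder under Gaussian noise. Mean square bounds cannot decide it either, because the mean square error of the sample mean is the same for every admissible noise.

**Our contributions** are the following.

1. We construct noise under which *every* estimator has a remainder of at least $cK^{-(1+\beta)/2}$, for each $\beta\in[0,2)$ (Theorem 1). The obstruction is caused by dependence in the noise (Proposition 1).
2. For $0<\beta<1$, we show that TSA-PR attains this bound, and we identify the step sizes for which it does (Theorem 2 and Corollary 1).
3. For $1\le\beta<2$, scalar outputs and conditional moment bounds, we give a reweighted average that attains the bound. All affine estimators have a worst-case remainder of at least $c/K$ (Theorem 3).

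## II. Related Work

Table I places our results among the closest earlier ones.

**Table I.** Here $g_h=\mathbb E\,h(Z^*)$, and $b$ is the decay exponent of the slow (or only) step size.

| Reference | Applies to | Noise | Result |
|---|---|---|---|
| [1, Cor. 1] | TSA-PR | Martingale | Error $g_h/\sqrt K+O(K^{-3/4})$ |
| [1, Thm. 2] | All estimators | Gaussian | Error at least $c\sqrt{d\lambda_{\min}(\Sigma^*)/K}$ |
| [4] | TSA-PR | Martingale | Convex distance up to $\tilde O(K^{-1/4})$ |
| [5] | Single-time-scale average | Bounded i.i.d. | Convex distance $\Theta(K^{b-1})$ |
| **Theorem 1** | **All estimators** | **Martingale** | **Error at least $g_h/\sqrt K+cK^{-(1+\beta)/2}$** |

### A. Polyak–Ruppert Averaging and Minimax Bounds

Sharp Gaussian approximation rates for single-time-scale averaging were recently obtained in [5]–[7]. Their lower bounds concern the law of a particular algorithm, so they do not exclude a better algorithm.

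Under Gaussian noise, Anderson's lemma [8] gives the minimax error $g_h/\sqrt K$. Restricting the parameter to a bounded set lowers the minimax risk, as in the second-order theory of Bickel [9]. Our second-order term has the opposite sign. Non-Gaussian lower bounds for mean estimation from independent samples appear in [10], [11]. We know of no earlier second-order minimax bound for the expected error under martingale noise.

### B. Limit Theorems and Quantitative Bounds

Our upper bounds use Lindeberg's method with Gaussian smoothing, as in [12]–[14]. Jumps triggered by the current partial sum are an established way to slow the martingale central limit theorem [13]–[15], and we borrow that idea. Those examples control only the law of the sum. An estimator sees each jump and can delete it or learn from it, and this is the difficulty addressed by Theorem 1.

The estimator in Theorem 3 is related in spirit to skewness-removing transformations [16] and to Delyon's combination of realized and predictable variation [17]. Its analysis uses an anti-concentration bound of the kind studied in [18], which we prove directly.

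## III. Model and Preliminaries

Let $z^*\in\mathbb R^d$, $Y_k=Az^*+N_k$ and $\Lambda_k=\operatorname{diag}(\alpha_kI,\gamma_kI)$. Then (1) reads

$$z_{k+1}=z_k-\Lambda_k(Az_k-Y_k).$$

As in [1, Theorem 2], an *estimator* is any measurable, possibly randomized, function of $Y_1,\dots,Y_K$. It may depend on $A$ and $\Gamma$. This covers TSA with arbitrary adaptive step sizes, gain matrices and averaging rules.

### A. Technical Assumptions

**Assumption 1 (System).** The matrix $A$ is invertible. In statements about TSA-PR, $-A_{ff}$ and $-\Delta$ are Hurwitz, where $\Delta=A_{ss}-A_{sf}A_{ff}^{-1}A_{fs}$.

**Assumption 2 (Noise).** Fix $\Gamma\succ0$, $\beta\ge0$ and $M>\mathbb E\|Z\|^{2+\beta}$, where $Z\sim\mathcal N(0,I_d)$. With $\mathcal F_k=\sigma(N_1,\dots,N_k)$,

$$
\mathbb E[N_k\mid\mathcal F_{k-1}]=0,\qquad
\mathbb E[N_kN_k^T\mid\mathcal F_{k-1}]=\Gamma,\qquad
\mathbb E\|\Gamma^{-1/2}N_k\|^{2+\beta}\le M.
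$$

Let $\mathcal P_\beta$ be the set of such laws. Let $\mathcal P^c_\beta$ be the subset for which the moment bound holds conditionally on $\mathcal F_{k-1}$. The noise assumption of [1] is membership in some $\mathcal P_\beta$ with $1/2<\beta<1$.

**Assumption 3 (Step Size).** The initial point is deterministic, $\alpha_k=\alpha_1k^{-a}$ and $\gamma_k=\gamma_1k^{-b}$, with fixed $\alpha_1,\gamma_1>0$. One of the following holds:

- The exponents are fixed and $0<a<b<1$.
- The exponents $a\le b$ may depend on $K$ within a compact subset of $(0,1)$, and $\gamma_1/\alpha_1$ is below a threshold determined by $A$.

The second case allows the tuning $a,b=1/2+\Theta(1/\log K)$ of [1].

**Excess error.** Fix a radius $r>0$ and a nonzero seminorm $h$. For an estimator $\hat z$ and a noise law $P$, define

$$
\mathcal E_K(\hat z,P)=\sup_{\|z^*\|\le r}\sqrt K\,\mathbb E_P\,h(\hat z-z^*)-g_h .
$$

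For a class $\mathcal P$, put $\mathcal E_K(\hat z,\mathcal P)=\sup_{P\in\mathcal P}\mathcal E_K(\hat z,P)$ and $\mathcal E_K^*(\mathcal P)=\inf_{\hat z}\mathcal E_K(\hat z,\mathcal P)$. The remainder in (2) corresponds to an excess of $O(K^{-1/4})$.

Positive constants $c,C$ may depend on the fixed parameters above, but not on $K$, $z^*$ or $P$. Bounds are asserted for all sufficiently large $K$. The letter $Z$ always denotes a standard Gaussian of the appropriate dimension.

## IV. Main Results

**Theorem 1.** *Let $0\le\beta<2$. There is $c>0$ with the following properties.*

*(a) For each large $K$, some $P_K\in\mathcal P^c_\beta$ satisfies*

$$\inf_{\hat z}\mathcal E_K(\hat z,P_K)\ge cK^{-\beta/2}.$$

*(b) A single law $P\in\mathcal P_\beta^c$ satisfies this inequality for infinitely many $K$.*

*Proof.* See Appendix B. ∎

The noise law is chosen before the estimator and does not depend on $z^*$, so the estimator may know it. The case $\beta=0$ shows that, with second moments alone, no algorithm can guarantee even the leading constant in (2).

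With independent noise, the excess is at most of the order of the square of this bound.

**Proposition 1.** *Let $0<\beta<1$ and $h(z)=\|Bz\|$ for a matrix $B$. If the $N_k$ are independent under $P\in\mathcal P_\beta$, then $\hat z=K^{-1}\sum_kA^{-1}Y_k$ satisfies $\mathcal E_K(\hat z,P)\le CK^{-\beta}$.*

*Proof.* See Appendix E. ∎

### A. Optimality of Polyak–Ruppert Averaging

**Theorem 2.** *Let $0<\beta<1$. Under Assumptions 1–3,*

$$\mathcal E_K(\bar z_K,\mathcal P_\beta)\le C\big(K^{-\beta/2}+K^{b-1}\big).$$

*If $h(x,y)\ge c\|y\|$, then the excess of TSA-PR under i.i.d. Gaussian noise is at least $c'K^{b-1}$.*

*Proof.* See Appendix C. ∎

The term $K^{b-1}$ is the two-time-scale form of a covariance correction known for one time scale [5]. Together with Theorem 1, this bound determines the minimax remainder.

**Corollary 1.** *For $0<\beta<1$,*

$$
\inf_{\hat z}\ \sup_{P\in\mathcal P_\beta,\ \|z^*\|\le r}\mathbb E_P\,h(\hat z-z^*)=\frac{g_h}{\sqrt K}+\Theta\big(K^{-(1+\beta)/2}\big).
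$$

*If $h(x,y)\ge c\|y\|$ and the exponents are fixed, TSA-PR attains this order of remainder if and only if $b\le1-\beta/2$.*

The displayed formula needs only invertibility of $A$, because the upper bound in Appendix C also applies to the sample mean.

Given $\delta>0$, choose $\beta\in(1/2,1)$ with $\beta<1/2+2\delta$. Theorem 1(b) then gives one noise sequence, admissible in [1], for which no estimator satisfies (2) on the ball with remainder $O(K^{-3/4-\delta})$. Thus $3/4$ is the best exponent valid throughout the assumptions of [1]. For a given $\beta\in(1/2,1)$, it can be raised to $(1+\beta)/2$ and no further.

### B. Beyond Third Moments

**Theorem 3.** *Let $1\le\beta<2$ and $h(z)=|v^Tz|$ with $v\ne0$.*

*(a) The estimator (3) below has excess at most $CK^{-\beta/2}$ over $\mathcal P^c_\beta$. Hence $\mathcal E^*_K(\mathcal P^c_\beta)=\Theta(K^{-\beta/2})$.*

*(b) Every estimator that is an affine function of $Y_1,\dots,Y_K$ has excess at least $cK^{-1/2}$ over $\mathcal P^c_\beta$.*

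*Proof.* See Appendices D and E. ∎

Part (b) covers TSA-PR with any deterministic step sizes, gains and averaging weights. Averaging therefore loses second-order optimality once $\beta>1$. Applying part (a) to each coordinate gives the same minimax rate for the $\ell_1$ norm in any dimension.

To define the estimator, scale $v$ so that $v^T\Sigma^*v=1$. Then

$$X_k:=v^TA^{-1}Y_k=\theta+\xi_k,\qquad\theta=v^Tz^*,$$

where $\xi_k$ has conditional variance one. Put $n=K+\lceil K^{1-\beta/2}\rceil$ and $m_k=n-k$, and fix small constants $\varepsilon,\eta>0$.

Let $\tilde\theta_k$ be the mean of $X_1,\dots,X_{k-1}$ projected onto $[-r\|v\|,r\|v\|]$, with $\tilde\theta_1=0$. Let $\hat\xi_k$ be $X_k-\tilde\theta_k$ clipped to $[-\eta\sqrt{m_k},\eta\sqrt{m_k}]$. Starting from $w_1=1$, set

$$
\chi_k=\mathbf 1\{|\log w_k|\le\varepsilon\},\qquad
w_{k+1}=w_k\Big(1-\chi_k\frac{\hat\xi_k^2-1}{6m_k}\Big),\qquad
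D_k=\sum_{j\le k}w_j+m_kw_{k+1}.
$$

The estimate of $\theta$ is

$$
\hat\theta=\Big(\sum_{k=1}^Kw_k\Big)^{-1}\sum_{k=1}^K\Big(w_kX_k-\chi_k\frac{w_k^2\hat\xi_k^3}{6D_{k-1}}\Big).\tag{3}
$$

Unlike TSA-PR, this estimator uses $A$ and $\Gamma$.

## V. Proof Sketches for Theorems 1 and 3

**Theorem 1.** The noise is Gaussian until a final block of observations. In that block, a jump of size $u\sqrt K$ occurs with probability about $\lambda$. The moment bound allows $\lambda$ of order $K^{-\beta/2}$. The jump tends to point against the accumulated noise, so its compensating drift tends to increase the error.

We tune this tendency so that an estimator that sees a jump does best, to leading order, by following it as the sample mean does. The terms of order $u^2$ in the Bayes risk then cancel. What remains is $-\lambda u^4/8$ times a fourth derivative of the Gaussian-smoothed loss. Homogeneity of the norm forces this derivative to be negative in some direction.

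**Theorem 3.** In Lindeberg's expansion, conditional skewness multiplies a third derivative of the smoothed loss. Against an affine estimator, the noise can always give this product a positive sign. In (3), a large squared residual lowers all later weights, and hence the variance still to come. By the heat equation, this creates an opposite third-derivative term. The coefficient $1/6$ makes the two cancel, whatever the skewness is.

## VI. Conclusion

A positive remainder in the expected error of TSA-PR is unavoidable under martingale noise. Below three moments, its minimax order is $K^{-(1+\beta)/2}$ and averaging attains it. Between three and four conditional moments, the same formula holds for scalar outputs, but attaining it requires a nonlinear estimator.

We have not determined the second-order constant. For $\beta\ge1$, we also leave open the optimal remainder under unconditional moment bounds, and for the Euclidean norm in dimension at least two.

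## Appendix A. Auxiliary Results

Multiply the observations by $\Gamma^{-1/2}$. The loss becomes the seminorm $s\mapsto h(A^{-1}\Gamma^{1/2}s)$. Identify the orthogonal complement of its kernel with $\mathbb R^q$, and let $\ell$ be the norm it induces there. Define

$$F(t)=\mathbb E\,\ell(Z+t),\qquad \mathcal V(w)=\inf_{t\in\mathbb R^q}\mathbb E[w(Z)\ell(Z-t)]\quad(w\ge0).$$

The function $F$ is smooth, even and convex, and $F(0)=g_h$.

**Lemma 1.** *We have $\nabla^2F(0)\succ0$, and $\partial_e^4F(0)<0$ for some unit vector $e$.*

*Proof.* On any line, $\ell$ is convex and tends to infinity in both directions. Its second derivative along the line is therefore a nonzero positive measure. Integrating against the Gaussian density gives the first claim.

Next, differentiate $\mathbb E\,\ell(\sqrt sZ)=\sqrt sF(0)$ twice at $s=1$. The heat equation gives $\sum_{i,j}\partial_i^2\partial_j^2F(0)=-F(0)<0$. This sum is a positive multiple of the spherical average of $\partial_e^4F(0)$. ∎

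Fix such an $e$. Write $f_j=\partial_e^jF(0)$ and $w_u(z)=1+\sin(ue^Tz)$, with $|u|\le1$. Symmetry gives $\mathcal V(w_{-u})=\mathcal V(w_u)$.

**Lemma 2.** *Let $w\ge0$ satisfy $\mathbb E[(1+\|Z\|)w(Z)]<\infty$, and let $\omega\ge0$ be a constant. Then*

$$\mathcal V(w)\ge\mathbb E[w(Z)\ell(Z)]-C\,\mathbb E\big[(1+\|Z\|)(\sqrt{w(Z)}-\sqrt\omega)^2\big],\tag{4}$$

$$\mathcal V(w)\ge\omega\mathcal V(w_u)-C\,\mathbb E\big[(1+\|Z\|)\,|w(Z)-\omega w_u(Z)|\big].\tag{5}$$

*Proof.* For $\omega=0$, both claims follow from $\mathcal V\ge0$. By homogeneity we may otherwise take $\omega=1$. In each inequality, call the last expectation $D$.

For (4), Lemma 1 and convexity give $F(t)-F(0)\ge c\min(\|t\|^2,\|t\|)$. Since $\mathbb E|w-1|\le2\sqrt D+D$,

$$\mathbb E[w(\ell(Z-t)-\ell(Z))]\ge c\min(\|t\|^2,\|t\|)-C\|t\|(2\sqrt D+D).$$

If $D$ is below a small constant, the right side is at least $-C'D$ for all $t$. Otherwise $\mathbb E[w\ell]\le C(1+D)\le C'D$, and $\mathcal V\ge0$ suffices.

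For (5), let $\Psi(t)=\mathbb E[w_u\ell(Z-t)]$. As $w_u\ge1/2$ on the ball of radius $1/2$, we have $\Psi(t)\ge c(1+\|t\|)$. Hence

$$\mathbb E[w\ell(Z-t)]\ge\Psi(t)-CD(1+\|t\|)\ge(1-C'D)\Psi(t).$$

So $\mathcal V(w)\ge(1-C'D)_+\mathcal V(w_u)$, which implies (5). ∎

**Lemma 3.** *As $u\to0$,*

$$
\mathcal G(u):=\mathcal V(w_u)-F(0)+u\,\mathbb E[\sin(ue^TZ)\,\partial_e\ell(Z)]-\frac{u^2f_2}{2}=-\frac{f_4}{8}u^4+O(u^5).
$$

*Proof.* Expanding the sine and integrating by parts gives, for bounded $t$,

$$\Psi(t)=F(t)-u\,\partial_eF(t)+\frac{u^3}{6}(\partial_e^3F+3\partial_eF)(t)+O(u^5).$$

In the same way, $\nabla\Psi=\nabla F-u\nabla\partial_eF+O(u^3)$ and $\nabla^2\Psi=\nabla^2F+O(u)$.

Since $F$ is even, $\nabla\Psi(ue)=O(u^3)$. The function $\Psi$ is convex, and for small $u$ it is uniformly strongly convex on a fixed neighborhood of zero. Therefore

$$\mathcal V(w_u)=\Psi(ue)+O(u^6)=F(0)-\frac{f_2}{2}u^2+\Big(\frac{f_4}{24}+\frac{f_2}{2}\Big)u^4+O(u^5).$$

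Integration by parts also gives

$$u\,\mathbb E[\sin(ue^TZ)\partial_e\ell(Z)]=f_2u^2-\frac{f_4+3f_2}{6}u^4+O(u^6).$$

Adding these expansions proves the lemma. ∎

## Appendix B. Proof of Theorem 1

We place the whitened parameter in $\mathbb R^q$ and use independent Gaussian noise in the remaining directions, which then carry no information. Write the observations in $\mathbb R^q$ as $\theta/\sqrt K+\xi_k$. The scaled loss is $\ell(\hat\theta-\theta)$.

**Step 1: The noise.** By Lemmas 1 and 3, fix $u\in(0,1]$ with $\mathcal G(u)>0$. Let $n=\lceil\tau_0K\rceil$ for a small constant $\tau_0$, and put $\tau=n/K$. For small $\lambda\ge0$, set

$$p=\lambda/n,\qquad\sigma^2=1-u^2Kp(1-p)=1-\lambda u^2(1-p)/\tau.$$

Take independent standard Gaussian vectors $Z_k$ and independent Bernoulli($p$) variables $B_k$. Let $U=K^{-1/2}\sum_{k\le K-n}e^TZ_k$. Using $U$ and fresh randomness, draw a sign $\varsigma$ with

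$$\mathbb P(\varsigma=\pm1\mid U)=\tfrac12(1\pm\sin uU).$$

Define

$$
\xi_k=Z_k+\big[(\sigma-1)e^TZ_k-u\sqrt K\,\varsigma(B_k-p)\big]e\qquad(K-n<k\le K),\tag{6}
$$

and $\xi_k=Z_k$ at all other times.

Use the filtration generated by the $Z_k$ and $B_k$, with $\varsigma$ added at time $K-n$. Each $\xi_k$ has conditional mean zero and conditional covariance $I$. Since $\sigma\le1$ and $\mathbb E|B_k-p|^{2+\beta}\le p$, Minkowski's inequality bounds the conditional $L^{2+\beta}$ norm of the full whitened noise by

$$\big(\mathbb E\|Z\|^{2+\beta}\big)^{1/(2+\beta)}+u\big(\lambda K^{\beta/2}/\tau\big)^{1/(2+\beta)}.$$

These properties pass to the natural filtration by the tower rule. The law therefore belongs to $\mathcal P_\beta^c$ when $\lambda=\lambda_0K^{-\beta/2}$ and $\lambda_0$ is small.

**Step 2: The Bayes risk.** Give $\theta$ a prior density $\pi$ with $\mathcal I=\int\|\nabla\sqrt\pi\|^2<\infty$. Then

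$$
\int\big(\sqrt{\pi(x-s)}-\sqrt{\pi(x)}\big)^2dx\le\mathcal I\|s\|^2,\qquad
\int|\pi(x-s)-\pi(x)|\,dx\le2\sqrt{\mathcal I}\,\|s\|.\tag{7}
$$

Reveal the variables $\varsigma B_k$ of the last block to the estimator. This can only lower the Bayes risk, and it lets the estimator remove the jumps. The remaining noise is $\xi_k'=\xi_k+u\sqrt K\varsigma B_ke$ in the last block, and $\xi'_k=\xi_k$ before it. Put

$$S=K^{-1/2}\sum_{k\le K}\xi'_k,\qquad V=e^TS-U,\qquad R=U-(1-\tau)e^TS.$$

The enlarged data are equivalent to $\theta+S$, $R$, $(\varsigma B_k)$ and a set of residuals. Along $e$, the residuals are the deviations from the two block means. Orthogonally to $e$, they are the deviations from the overall mean. The drift in (6) is constant within its block, so the residuals are Gaussian and independent of $(\theta,S,R,\varsigma,(B_k))$. They may be discarded.

Let $\mathbb P_0$ denote the law for $\lambda=0$, under which $S\sim\mathcal N(0,I)$ is independent of $R$. For general $\lambda$, the law of $V$ given $(U,\varsigma)$ is $\mathcal N(\lambda u\varsigma,\tau\sigma^2)$. On $\{\varsigma=\pm1\}$, the density of $(S,R)$ relative to its $\mathbb P_0$-law is thus

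$$w_\pm=\tfrac12(1\pm\sin uU)L_\pm,\qquad L_\pm=\frac{\phi_{\tau\sigma^2}(V\mp\lambda u)}{\phi_\tau(V)},$$

where $\phi_s$ is the $\mathcal N(0,s)$ density. Differentiating this Gaussian ratio in its parameters gives, for small $\lambda$,

$$\mathbb E_0[(1+\|S\|)(L_\pm-1)^2]\le C_\tau\lambda^2.\tag{8}$$

In Steps 2–4, only constants with the subscript $\tau$ depend on $\tau_0$.

The $B_k$ are independent of $(\theta,S,R,\varsigma)$. The sign is revealed exactly when a jump occurs, which has probability $\bar p=1-(1-p)^n=\lambda+O(\lambda^2)$. The Bayes risk for the enlarged data is therefore

$$(1-\bar p)\,\mathcal B(w_++w_-)+\bar p\,[\mathcal B(w_+)+\mathcal B(w_-)],\tag{9}$$

where $x$ ranges over the values of $\theta+S$ in

$$\mathcal B(w)=\int\mathbb E_0\,\mathcal V\big(s\mapsto w(s,R)\,\pi(x-s)\big)\,dx.$$

**Step 3: No jump.** The function $w=w_++w_-$ is a convex combination of $L_+$ and $L_-$. Also,

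$$\big(\sqrt{w\pi(x-S)}-\sqrt{\pi(x)}\big)^2\le2\pi(x-S)(w-1)^2+2\big(\sqrt{\pi(x-S)}-\sqrt{\pi(x)}\big)^2.$$

Apply (4) with $\omega=\pi(x)$, and then (7) and (8), to get

$$\mathcal B(w)\ge\mathbb E\,\ell(S)-C_\tau\lambda^2-C\mathcal I.$$

Now expand $\mathbb E\,\ell(S)$ in the conditional mean and variance of $V$. The second derivatives in these parameters are bounded by $C_\tau$, because $\ell$ is Lipschitz. Hence

$$\mathbb E\,\ell(S)=F(0)+\lambda u\,\mathbb E_0[\sin(uU)\partial_e\ell(S)]-\tfrac12\lambda u^2f_2+O_\tau(\lambda^2).$$

Since $\mathbb E_0|V|\le\sqrt\tau$, replacing $U$ by $e^TS$ changes the right side by at most $C\lambda\sqrt\tau$.

**Step 4: A jump.** By (7),

$$\int\Big|w_\pm\pi(x-S)-\tfrac12\pi(x)w_{\pm u}(S)\Big|\,dx\le|L_\pm-1|+|V|+2\sqrt{\mathcal I}\,\|S\|.$$

Applying (5) with $\omega=\pi(x)/2$ gives

$$\mathcal B(w_+)+\mathcal B(w_-)\ge\mathcal V(w_u)-C\sqrt\tau-C_\tau\lambda-C\sqrt{\mathcal I}.$$

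**Step 5: Part (a).** Substitute Steps 3 and 4 into (9), and use $2\lambda\sqrt{\mathcal I}\le\lambda^2+\mathcal I$. Every estimator satisfies

$$\mathbb E\,\ell(\hat\theta-\theta)\ge F(0)+\lambda\big(\mathcal G(u)-C\sqrt\tau\big)-C_\tau\lambda^2-C\mathcal I.$$

Choose $\tau_0$ small and then $\lambda_0$ small. For all $0\le\lambda\le\lambda_0$ and all priors,

$$\mathbb E\,\ell(\hat\theta-\theta)\ge g_h+c\lambda-C\mathcal I.\tag{10}$$

Give $\theta/\sqrt K$ a fixed density $\pi_0$ whose square root is smooth and supported where $\|z^*\|\le r$. Then $\mathcal I=C/K$. Taking $\lambda=\lambda_0K^{-\beta/2}$ proves (a), since $\beta<2$.

**Step 6: Part (b).** Concatenate independent segments of lengths $K_1,K_2,\dots$, where segment $j$ follows Step 1 with horizon $K_j$. The resulting law lies in $\mathcal P^c_\beta$.

The density of a segment is a finite sum of Gaussian densities multiplied by factors proportional to $1\pm\sin uU$. Each summand has finite Fisher information, because $\cos^2/(1\pm\sin)\le2$. Fisher information is subadditive, so the joint density $f$ of the first $j-1$ segments has finite Fisher information too. Consequently

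$$I_j=\iint\Big\|\nabla_\mu\sqrt{\pi_0(\mu)f(y_1-\mu,y_2-\mu,\dots)}\Big\|^2d\mu\,dy$$

is finite, and it does not depend on $K_j$.

Condition on the observations in the first $j-1$ segments. Apply (10) to segment $j$, using the posterior as the prior. The mean of the corresponding $\mathcal I$ is $I_j/K_j$. At the horizon $K=K_1+\dots+K_j\ge K_j$, every estimator therefore has excess at least $c\lambda_0K_j^{-\beta/2}-CI_j/K_j$. Choosing each $K_j$ large enough proves (b). ∎

## Appendix C. Proof of Theorem 2

Let $\Phi_{j,k}=(I-\Lambda_{j-1}A)\cdots(I-\Lambda_kA)$, with $\Phi_{k,k}=I$, and let $Q_k=\sum_{j=k+1}^K\Phi_{j,k+1}\Lambda_k$. Then

$$K(\bar z_K-z^*)=\sum_{j=1}^K\Phi_{j,1}(z_1-z^*)+\sum_{k=1}^KQ_kN_k.\tag{11}$$

**Step 1: Stability.** For $z=(x,y)$, put $\hat x=x+A_{ff}^{-1}A_{fs}y$. The vector $z'=(I-\Lambda_kA)z$ satisfies

$$y'=y-\gamma_k(\Delta y+A_{sf}\hat x),\qquad
\hat x'=(I-\alpha_kA_{ff})\hat x-\gamma_kA_{ff}^{-1}A_{fs}(\Delta y+A_{sf}\hat x).$$

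In Lyapunov norms for $\Delta$ and $A_{ff}$, there are $\mu,C_0>0$ such that, for large $k$,

$$|y'|\le(1-\mu\gamma_k)|y|+C_0\gamma_k|\hat x|,\qquad
|\hat x'|\le(1-\mu\alpha_k)|\hat x|+C_0\gamma_k(|\hat x|+|y|).$$

Define $\mathcal L_k(z)=|y|/\gamma_k+(1+C_0/\mu)|\hat x|/\alpha_k$, which is comparable to $\|\Lambda_k^{-1}z\|$. Then

$$\mathcal L_k(z')\le\mathcal L_k(z)-(\mu-C\gamma_k/\alpha_k)(|\hat x|+|y|).$$

Since $\|\Lambda_{k+1}^{-1}-\Lambda_k^{-1}\|\le Ck^{b-1}$, Assumption 3 gives, beyond a fixed index,

$$\mathcal L_{k+1}(z')\le\mathcal L_k(z)-c\|z\|\le(1-c'\gamma_k)\mathcal L_k(z).\tag{12}$$

The earlier steps affect only constants. Summing and iterating (12) gives

$$
\sum_j\|\Phi_{j,1}\|\le C,\qquad\sum_{j>k}\|\Phi_{j,k+1}\Lambda_k\|\le C,\qquad
\|\Lambda_K^{-1}\Phi_{K+1,k+1}\Lambda_k\|\le Ce^{-c(K-k)\gamma_K}.
$$

**Step 2: Covariance.** Let $E_k=Q_k-A^{-1}$. Summation by parts gives

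$$AE_k=\sum_{j=k+1}^K(\Lambda_j^{-1}-\Lambda_{j-1}^{-1})\Phi_{j,k+1}\Lambda_k-\Lambda_K^{-1}\Phi_{K+1,k+1}\Lambda_k.$$

Thus $\|E_k\|\le Ck^{b-1}+Ce^{-c(K-k)\gamma_K}$, and $\sum_k\|E_k\|^2\le CK^b$. The identity $\sum_{k<j}\Phi_{j,k+1}\Lambda_kA=I-\Phi_{j,1}$ gives $\|\sum_kE_k\|\le C$. Hence

$$\Sigma_K:=\frac1K\sum_kQ_k\Gamma Q_k^T=\Sigma^*+\frac1K\sum_kE_k\Gamma E_k^T+O(K^{-1})=\Sigma^*+O(K^{b-1}).\tag{13}$$

**Step 3: Upper bound.** Define

$$T_k=K^{-1/2}\sum_{j\le k}Q_jN_j,\qquad
\Omega_k=C_1K^{b-1}I+\frac1K\sum_{j=k+1}^KQ_j\Gamma Q_j^T,\qquad
h_k(z)=\mathbb E\,h(z+\Omega_k^{1/2}Z).$$

We have $Q_j\Gamma Q_j^T\succeq\Sigma^*/2-E_j\Gamma E_j^T$. For large $C_1$, it follows that $\Omega_k\succeq cs_kI$, where $s_k=(K-k+1)/K$.

The second and third derivatives of $h_k$ are then bounded by $Cs_k^{-1/2}$ and $Cs_k^{-1}$. So its second-order Taylor remainder at an increment $t$ is at most $Cs_k^{-(1+\beta)/2}\|t\|^{2+\beta}$. Compare each $N_k$ with a Gaussian vector having the same first two conditional moments. Jensen's inequality and telescoping give

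$$\mathbb E\,h(T_K)\le\mathbb E\,h_K(T_K)\le h_0(0)+CK^{-1-\beta/2}\sum_ks_k^{-(1+\beta)/2}\le g_h+CK^{b-1}+CK^{-\beta/2}.$$

The last step uses (13) and $\beta<1$. The initial condition in (11) adds $O(K^{-1/2})$.

For the sample mean, the same argument applies with $Q_k=A^{-1}$ and with $K^{-1}$ in place of $K^{b-1}$.

**Step 4: Lower bound.** Let $\mathsf H$ be the Hessian of $z\mapsto\mathbb E\,h(Z^*+z)$ at zero. Lemma 1 and the hypothesis on $h$ give $z^T\mathsf Hz\ge c\,h(z)^2\ge c'\|y\|^2$. Under Gaussian noise, symmetry and convexity give

$$\sqrt K\,\mathbb E\,h(\bar z_K-z^*)\ge\mathbb E\,h(\Sigma_K^{1/2}Z)=g_h+\tfrac12\operatorname{Tr}[\mathsf H(\Sigma_K-\Sigma^*)]+O(K^{2b-2}).$$

By (12), the slow block of rows of $Q_k$ has norm at most $C(K-k)\gamma_k$. If $K-k\le\delta K^b$ with $\delta$ small, this is at most half the norm of the same block of $A^{-1}$. For these indices, $\operatorname{Tr}(\mathsf HE_k\Gamma E_k^T)\ge c$. The other indices contribute nonnegative terms, so (13) gives an excess of at least $cK^{b-1}$. ∎

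## Appendix D. Proof of Theorem 3(a)

Let $H(x,s)=\mathbb E|x+\sqrt sZ|$. Since $\partial_x^2H=2\phi_s$,

$$\partial_sH=\tfrac12\partial_x^2H,\qquad|\partial_x^jH(x,s)|\le C_j(s+x^2)^{(1-j)/2}\quad(j\ge0).\tag{14}$$

Take $\eta^2\le\varepsilon\le1/4$. For large $K$ we have $|\hat\xi_k^2-1|\le\eta^2m_k$, so one step changes $\log w_k$ by at most $\eta^2/3$. The weights stay constant once $\chi_k=0$. Hence $|\log w_k|\le2\varepsilon$ always, and $D_k$ is comparable to $n$. Define

$$S_k=\sum_{j\le k}\Big(w_j\xi_j-\chi_j\frac{w_j^2\hat\xi_j^3}{6D_{j-1}}\Big),\qquad\Pi_k=\frac{H(S_k,m_kw_{k+1}^2)}{D_k}.$$

Then $\Pi_0=\sqrt{2/(\pi n)}$ and $|\hat\theta-\theta|\le(1+CK^{-\beta/2})\Pi_K$. It suffices to prove

$$\mathbb E\,\Pi_K-\Pi_0\le Cn^{-(1+\beta)/2}.\tag{15}$$

**Step 1: One increment.** Fix $k$ and write $\mathbb E'$ for expectation given $\mathcal F_{k-1}$. Dropping the index $k$ where convenient, put

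$$y=\frac{S_{k-1}}{w_k},\quad\delta=\frac{w_k}{D_{k-1}},\quad\rho=\sqrt{m+y^2},\quad\zeta=\tilde\theta_k-\theta,\quad f=\hat\xi^2-1,\quad\omega=m^{-\beta/2}.$$

Here $\delta\le\min(1/m,C/n)$ and $|\zeta|\le C$. By scaling, $\Pi_{k-1}=\delta H(y,m+1)$.

Suppose that $\chi_k=1$. Then $D_k=D_{k-1}(1-\delta f/6)$, so

$$\Pi_k=\delta\,\frac{H(y+t,m+s)}{1-\delta f/6},\qquad t=\xi-\frac{\delta\hat\xi^3}{6},\qquad s=-\frac f3+\frac{f^2}{36m}.$$

With $\Xi=1+|\xi|$, we have

$$|t|\le C\Xi,\qquad|s|\le m/2,\qquad\hat\xi^2+|f|+|s|\le C\min(\Xi^2,m).$$

The conditional moment bound gives

$$\mathbb E'\big[\Xi^i\min(\Xi,\sqrt m)^j\big]\le Cm^{(i+j-2-\beta)/2}\qquad(i\le2+\beta\le i+j).\tag{16}$$

Clipping occurs only when $\Xi\ge c\sqrt m$. With $\kappa=\mathbb E'\xi^3$, it follows that $\mathbb E'f=\zeta^2+O(\omega)$, and that both $\mathbb E'[\xi f]$ and $\mathbb E'\hat\xi^3$ equal $\kappa+O(|\zeta|+\omega\sqrt m)$. Bounding the terms of degree four and five by (16), we obtain

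$$
\begin{aligned}
\mathbb E'[t+\delta tf/6]&=\delta\,O(|\zeta|+\omega\sqrt m),\\
\mathbb E'[t^2+s]&=1+O(\zeta^2+\omega),\\
\mathbb E'[t^3/6+ts/2]&=O(|\zeta|+\omega\sqrt m).
\end{aligned}\tag{17}
$$

The skewness $\kappa$ has cancelled in the first and third lines.

Write $H_j=\partial_x^jH(y,m)$. We use the two expansions

$$
\begin{aligned}
H(y+t,m+s)&=H_0+tH_1+\frac{t^2+s}{2}H_2+\Big(\frac{t^3}6+\frac{ts}2\Big)H_3+O(\Xi^{2+\beta}\rho^{-1-\beta}),\\
H(y+t,m+s)&=H_0+tH_1+O(\Xi^\beta\rho^{1-\beta}).
\end{aligned}\tag{18}
$$

To verify them when $\Xi\le c\rho$, apply Taylor's theorem to $\lambda\mapsto H(y+\lambda t,m+\lambda^2s)$. By (14), the remainders are $O(\Xi^4\rho^{-3})$ and $O(\Xi^2\rho^{-1})$. When $\Xi>c\rho$, every term is $O(\Xi^3\rho^{-2})$ in the first line and $O(\Xi)$ in the second. Both cases imply (18), because $1\le\beta\le2$.

Now expand $(1-\delta f/6)^{-1}=1+\delta f/6+O(\delta^2f^2)$. Use the first line of (18) with the term $1$, and the second line with the term $\delta f/6$. The expected remainders total at most

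$$C\big(\rho^{-1-\beta}+\delta\rho^{1-\beta}+\delta^2\,\mathbb E'[f^2(\rho+\Xi)]\big)\le C\omega(\rho^{-1}+\delta\rho).$$

Also $H(y,m+1)=H_0+H_2/2+O(\rho^{-3})$. Combining these facts with (14) and (17) gives

$$
\mathbb E'\Pi_k-\Pi_{k-1}\le\frac Cn\left[\Big(\frac1\rho+\frac\rho n\Big)\Big(\omega+\zeta^2+\frac{|\zeta|}{\sqrt m}\Big)+\frac{1-\chi_k}{m}\right].\tag{19}
$$

The last term covers the case $\chi_k=0$. There $\Pi_k=\delta H(y+\xi,m)$, and a second-order expansion with $|\partial_x^3H|\le C/m$ applies.

**Step 2: Anti-concentration.** Let $\nu=(2-\beta)/4$. We claim that, for small $\varepsilon$,

$$\mathbb E\,\rho_k^{-1}\le Cn^{-1/2}(n/m_k)^\nu.\tag{20}$$

The increment $J=S_k-S_{k-1}$ satisfies

$$|\mathbb E'J|\le C/n,\qquad|\mathbb E'J^2-1|\le8\varepsilon+Cm_k^{-1/2},\qquad\mathbb E'|J|^3\le C.\tag{21}$$

Let $\psi(x,s)=\mathbb E|x+\sqrt sZ|^{\nu-1}$. This function solves the heat equation and is comparable to $(s+x^2)^{(\nu-1)/2}$. Since $|\phi_s^{(j)}|\le C_js^{-j/2}\phi_{2s}$, we have $|\partial_x^j\psi|\le C_\nu s^{-j/2}\psi$ for $j\le4$.

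Its second-order Taylor remainder at an increment $J$ is at most $C|J|^3s^{-3/2}\psi(x,s)$. For $|J|\le\frac12\sqrt{s+x^2}$, this follows from the derivative bound. For larger $J$, bound each term separately, using $\sup_x\psi(x,s)\le Cs^{(\nu-1)/2}$. Therefore

$$\mathbb E'\psi(S_k,m_k)\le\Big(1+\frac{C_\nu\varepsilon}{m_k}+Cm_k^{-3/2}\Big)\psi(S_{k-1},m_{k-1}),$$

where $C_\nu$ depends only on $\nu$.

Fix $\varepsilon$ with $C_\nu\varepsilon\le\nu/2$. Iteration gives $\mathbb E\,\psi(S_k,m_k)\le Cn^{(\nu-1)/2}(n/m_k)^{\nu/2}$. Since $\rho_k^{-1}\le Cm_k^{-\nu/2}\psi(S_{k-1},m_{k-1})$, the claim (20) follows.

**Step 3: The weights rarely stop.** Burkholder's inequality and (21) give

$$\|\zeta_k\|_{L^3}\le Ck^{-1/2},\qquad\|\rho_k\|_{L^3}\le C\sqrt n.\tag{22}$$

For $l_k=\log(w_{k+1}/w_k)$, the estimates of Step 1 give

$$|l_k|\le\eta^2/3,\qquad\mathbb E'l_k^2\le Cm_k^{-1-\beta/2},\qquad|\mathbb E'l_k|\le C\big(\zeta_k^2/m_k+m_k^{-1-\beta/2}\big).$$

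We have $\sum_km_k^{-1-\beta/2}\le Cm_K^{-\beta/2}$, which decays as a power of $K$. By (22) and Markov's inequality, $\sum_k|\mathbb E'l_k|\le\varepsilon/2$ outside an event of probability $O(n^{-1}\log n)$.

For the martingale part we use Freedman's inequality [19, Theorem 1.6]. It implies that a martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $V$, reaches absolute value $x$ with probability at most $2(3V/(Bx))^{x/B}$. Take $B=\eta^2$, $x=\varepsilon/2$ and $V=Cm_K^{-\beta/2}$. For a small fixed $\eta$, this probability is $O(1/n)$. Thus

$$\mathbb P(\chi_k=0\text{ for some }k\le K)\le Cn^{-1}\log n.\tag{23}$$

**Step 4: Summation.** Take expectations of the bracket in (19) and sum over $k$. By (20) and (22), the terms containing $\omega$ contribute at most

$$Cn^{-1/2+\nu}\sum_km_k^{-\beta/2-\nu}\le Cn^{(1-\beta)/2}.$$

By $\rho_k\ge\sqrt{m_k}$, (22) and Hölder's inequality, the terms containing $\zeta$ contribute at most

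$$C\sum_k\big(k^{-1}m_k^{-1/2}+k^{-1/2}m_k^{-1}\big)\le Cn^{-1/2}\log n.$$

By (23), the last term contributes $O(n^{-1}\log^2n)$. Since $\beta<2$, the total is $O(n^{(1-\beta)/2})$. This proves (15). ∎

## Appendix E. Affine Estimators and Independent Noise

**Proof of Theorem 3(b).** Normalize $v^T\Sigma^*v=1$. Let $\xi_k=\Gamma^{-1/2}N_k$ and $q_*=\Gamma^{1/2}A^{-T}v$, a unit vector. The scaled error of an affine estimator has the form $t(z^*)+\sum_kq_k^T\xi_k$, where

$$t(z^*)=t_0+\Big(\sum_kq_k-\sqrt Kq_*\Big)^T\Gamma^{-1/2}Az^*.$$

Its excess under Gaussian noise is at least $-C/K$, by (10) with $\lambda=0$. We may assume that this excess is at most $K^{-1/2}$, since otherwise we are done. Then $|t|\le C$ on the ball, so $\|\sum_kq_k-\sqrt Kq_*\|\le C$. Also $\sum_k\|q_k\|^2\le1+CK^{-1/2}$. It follows that

$$\sum_k\|q_k-q_*/\sqrt K\|^2\le CK^{-1/2}.$$

In particular, $\max_k\|q_k\|\le CK^{-1/4}$, and $s_k:=\sum_{j>k}\|q_j\|^2=1-k/K+o(1)$ uniformly in $k$.

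Fix a $z^*$ that maximizes the Gaussian risk, and put $T_k=t(z^*)+\sum_{j\le k}q_j^T\xi_j$. Let $\zeta_k$ be independent copies of $\sqrt{1-\delta^2}\,Z+\delta(\mathsf E-1)$, where $\mathsf E$ is an independent standard exponential variable.

For $K/4\le k\le K/2$ with $q_k\neq0$, let the component of $\xi_k$ along $q_k$ be $\pm\zeta_k$. Use the sign of $\partial_x^3H(T_{k-1},s_k)$, taking $+$ at zero. Let all other components, at all times, be independent standard Gaussians. For small fixed $\delta>0$, this law lies in $\mathcal P_\beta^c$.

The Gaussian steps leave $\mathbb E\,H(T_k,s_k)$ unchanged. A third-order expansion at the other steps gives

$$\mathbb E|T_K|-H(T_0,s_0)\ge\sum_{K/4\le k\le K/2}\Big(c\|q_k\|^3\,\mathbb E|\partial_x^3H(T_{k-1},s_k)|-C\|q_k\|^4\Big).$$

Along any subsequence on which $T_0$ and $k/K$ converge, the martingale central limit theorem gives a nondegenerate Gaussian limit for $T_{k-1}$. The expectations on the right are therefore bounded below uniformly. The fourth powers are negligible against the cubes, and Hölder's inequality gives $\sum\|q_k\|^3\ge cK^{-1/2}$ over this range. Since $H(T_0,s_0)\ge g_h-C/K$, the claim follows. ∎

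**Proof of Proposition 1.** The seminorm $\|Bz\|$ is a mixture of seminorms $|v^Tz|$. It therefore suffices to treat $T=K^{-1/2}\sum_k\xi_k$ for independent standardized scalars $\xi_k$.

Their characteristic functions have the form $1-t^2/2+r_k(t)$, with $\operatorname{Re}r_k\ge0$ and $|r_k(t)|\le C|t|^{2+\beta}$. For $0\le t\le\delta\sqrt K$ with $\delta$ small, the characteristic function of $T$ is thus $\varphi(t)=e^{-t^2/2+\zeta}$, where

$$\operatorname{Re}\zeta\ge-Ct^4/K,\qquad|\zeta|\le CK^{-\beta/2}t^{2+\beta}\le t^2/4.$$

On this range,

$$e^{-t^2/2}-\operatorname{Re}\varphi(t)\le Ce^{-t^2/4}\big(t^4/K+K^{-\beta}t^{4+2\beta}\big).$$

With $s=K^{-\beta}$ and $Z$ independent of $T$,

$$\mathbb E|T|\le\mathbb E|T+\sqrt sZ|=\sqrt{\frac{2(1+s)}\pi}+\frac2\pi\int_0^\infty\frac{e^{-t^2/2}-\operatorname{Re}\varphi(t)}{t^2}\,e^{-st^2/2}\,dt.$$

The integral over $[0,\delta\sqrt K]$ is at most $CK^{-\beta}$. The rest is $O(e^{-\delta^2K^{1-\beta}/2})$. ∎
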